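# A Note on Submodular Function Minimization by Moving a Set to the Front

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujishige (2019) used Chubanov's linear programming algorithm to minimize, in weakly polynomial time, an integer-valued submodular function given by an evaluation oracle. We give a short elementary proof of this result with the smaller time bound $O((n^4\mathbf{EO}+n^5)\log nM)$. Here $n$ is the size of the ground set, $M$ bounds the absolute function values, and $\mathbf{EO}$ is the time for one evaluation. The algorithm repeats a single step, which moves a set to the front of a linear ordering. Every step multiplies a sum of squares by at most $1-1/(2n^3)$.

*Keywords:* Submodular function minimization, base polyhedra, weakly polynomial algorithms
*MSC:* 90C27, 52B40

## 1. Introduction

Polynomial solvability of submodular function minimization (SFM) was first proved by the ellipsoid method [7], and cutting plane methods [4, 12] give much better bounds than those discussed here. The combinatorial proofs use scaling and flows [8], distance labels [9, 14], or, in Kamiyama's recent work [10], a graph of implications satisfied by all minimizers. Several of them yield strongly polynomial bounds, which we do not pursue. A third approach, due to Dadush, Végh, and Zambelli [3] and Fujishige [6], goes through rescaling algorithms for linear programming. For integer-valued functions, Fujishige uses Chubanov's algorithm [1] to test whether $\mathbf 0$ lies in the base polyhedron in
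$$O((n^5+n^3\log nM+n^4\mathbf{EO})\,\nu^*)$$
time, where $\nu^*=n^2\log nM$, improved in a footnote to $n\log nM$. He then finds a minimizer by repeated tests.

This note solves both problems, for integer-valued functions, in $O((n^4\mathbf{EO}+n^5)\log nM)$ time. That bound is already known [3, 9], so the contribution is the proof. It consists of one application of submodularity, two pigeonhole arguments, and the expansion of a square. It needs no volumes, changes of metric, flows, labels, or duality theorem, nor even the optimality of the greedy algorithm.

The closest earlier work is the simple algorithm of Iwata and Orlin [9]. From it we take the quadratic potential and the idea of rearranging one ordering according to a gap among the components of the current vector. They rearrange only elements with equal distance labels, and they must also count relabelings and steps cut short by a vanishing coefficient. Our observation is that, if the whole set below the gap is moved and its value is compared with the best value found so far, then a full step is always available; see (6). This removes the labels and the counting.

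The other ingredients are also known. Shifting the function by the best value found is the sliding technique of [3], based on the enlargement in [5, Section 3.1(d)]. Sets are moved to the front of orderings in [3, 4] to deduce implications. Maintaining a short convex combination goes back to Cunningham [2], and transferring weight between two of its terms is the pairwise Frank–Wolfe step (see [11]).

## 2. Definitions and Preliminaries

Let $V$ be a set of $n\ge1$ elements. For $x\in\mathbb R^V$ and $X\subseteq V$ write $x(X)=\sum_{v\in X}x(v)$ and $x^-(v)=\min\{x(v),0\}$. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are Euclidean.

Throughout, $f:2^V\to\mathbb Z$ satisfies $f(\emptyset)=0$ and is submodular, that is,
$$f(X\cup\{v\})-f(X)\ \ge\ f(Y\cup\{v\})-f(Y)\qquad(X\subseteq Y\subseteq V\setminus\{v\}).\tag{1}$$
Its base polyhedron $B(f)$ consists of the vectors $x$ with $x(V)=f(V)$ and $x(X)\le f(X)$ for all $X\subseteq V$. Let $M\ge2$ be an upper bound on $|f|$; the algorithm need not know it. An evaluation of $f$ takes time $\mathbf{EO}$, and an arithmetic operation or comparison takes unit time. The sizes of the numbers are bounded in Section 5.

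For a linear ordering $L=(v_1,\dots,v_n)$ of $V$ and an integer $\alpha\ge0$, define $b^{L,\alpha}\in\mathbb Z^V$ by
$$b^{L,\alpha}(v_j)=f(\{v_1,\dots,v_j\})-f(\{v_1,\dots,v_{j-1}\})+\begin{cases}\alpha&\text{if }j=1,\\0&\text{if }j>1.\end{cases}\tag{2}$$
This is the usual greedy vector, with a *bonus* $\alpha$ for the first element.

**Lemma 1.** *Let $\emptyset\ne S\subseteq V$ and $0\le\alpha\le\alpha'$. Obtain $L'$ from $L$ by moving $S$ to the front, keeping the order within $S$ and within $V\setminus S$. Then $b=b^{L,\alpha}$ and $b'=b^{L',\alpha'}$ satisfy*
$$b'\ge b\ \text{ on }S,\qquad b'\le b\ \text{ on }V\setminus S,\qquad b'(S)=f(S)+\alpha',\qquad b'(V)\ge b(V).$$
*In particular, $b(S)\le f(S)+\alpha'$.*

PROOF: An element of $S$ can only lose predecessors, and its bonus cannot decrease. An element outside $S$ can only gain predecessors, and it has no bonus in $b'$. So (1) gives the first two claims. The other two follow by telescoping (2). $\square$

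The next lemma is Carathéodory's standard reduction. It serves only to keep our list of vectors short.

**Lemma 2.** *A convex combination $\sum_i\lambda_ib_i$ of $2n+1$ vectors in $\mathbb R^V$ can be rewritten as a convex combination of $n+1$ of them in $O(n^3)$ time.*

PROOF: By Gaussian elimination find $n$ linearly independent solutions of $\sum_i\mu_ib_i=\mathbf 0$, $\sum_i\mu_i=0$. Take one of them, $\mu$, choose $j$ minimizing $\lambda_j/\mu_j$ subject to $\mu_j>0$, and replace $\lambda$ by $\lambda-(\lambda_j/\mu_j)\mu$. Use $\mu$ to eliminate the $j$th entry of the other solutions, and discard $\mu$ and $b_j$. This takes $O(n^2)$ time and can be done $n$ times. $\square$

## 3. Membership in Base Polyhedra and a Descent Step

An *$\alpha$-combination* is a convex combination $x=\sum_i\lambda_ib_i$ of at most $2n$ vectors $b_i=b^{L_i,\alpha_i}$ with $0\le\alpha_i\le\alpha$, stored together with its terms and their orderings. It remains an $\alpha$-combination when $\alpha$ is increased. By Lemma 1,
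$$x(X)\le f(X)+\alpha\qquad(\forall X\subseteq V).\tag{3}$$
Our aim is to drive $x^-$ towards $\mathbf 0$, or else to find a set $S$ with $f(S)+\alpha<0$. For $\alpha=0$ and $f(V)=0$ this is the membership problem $\mathbf 0\in B(f)$.

Let $x$ be an $\alpha$-combination with $x^-\ne\mathbf 0$, and define $\delta>0$ by $\min_v x(v)=-2n\delta$.

**The set.** Consider the $n$ disjoint open intervals $(c-2\delta,c)$ for $c=0,-2\delta,\dots,-2(n-1)\delta$. The smallest of the $n$ components of $x$ lies in none of them, so one of them contains no component. Take the largest such $c$ and put $S=S(x)=\{v\mid x(v)<c\}$. Since $c\le 0$,
$$x^-\le c-2\delta\ \text{ on }S,\qquad x^-\ge c\ \text{ on }V\setminus S.\tag{4}$$
The components of $x$ on $S$ are negative and include the smallest one, so $x(S)\le-2n\delta$. As $x$ has at most $2n$ terms, we can choose $i$ with
$$\lambda_ib_i(S)\le-\delta.\tag{5}$$

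**The step.** Suppose that $f(S)+\alpha\ge0$. Obtain $L'$ from $L_i$ by moving $S$ to the front, and put $b'=b^{L',\alpha}$. Then $b'(S)=f(S)+\alpha\ge0$, so (5) gives
$$0<t:=\frac{\delta}{b'(S)-b_i(S)}\le\lambda_i.\tag{6}$$
We may therefore transfer weight $t$ from $b_i$ to the new term $b'$. If there are now $2n+1$ terms, apply Lemma 2. The result is the $\alpha$-combination $x+d$, where $d=t(b'-b_i)$. We call it $\mathrm{Descent}(x,\alpha)$.

**Theorem 3.** *Let $x$ be an $\alpha$-combination with $x^-\neq\mathbf 0$ and $f(S(x))+\alpha\ge0$. Then $x+d=\mathrm{Descent}(x,\alpha)$ satisfies*
$$\|(x+d)^-\|^2\le\Bigl(1-\frac1{2n^3}\Bigr)\|x^-\|^2.$$

PROOF: By Lemma 1 and the choice of $t$,
$$d\ge0\ \text{ on }S,\qquad d\le0\ \text{ on }V\setminus S,\qquad d(S)=\delta,\qquad d(V)\ge0.\tag{7}$$
Hence $\|d\|^2\le d(S)^2+d(V\setminus S)^2\le2\delta^2$. By (4) and (7),
$$\langle x^-,d\rangle\le(c-2\delta)\,d(S)+c\,d(V\setminus S)=c\,d(V)-2\delta^2\le-2\delta^2.$$
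Since $x+d\ge x^-+d$, we obtain
$$\|(x+d)^-\|^2\le\|x^-+d\|^2=\|x^-\|^2+2\langle x^-,d\rangle+\|d\|^2\le\|x^-\|^2-2\delta^2.$$
Finally, $\|x^-\|^2\le n(2n\delta)^2=2n^3\cdot2\delta^2$. $\square$

## 4. Submodular Function Minimization

The hypothesis $f(S(x))+\alpha\ge0$ holds automatically if $-\alpha$ is the least value among the sets examined so far, including $S(x)$. This gives the algorithm.

---

**Algorithm SFM($f$)**

**Input:** a submodular function $f:2^V\to\mathbb Z$ with $f(\emptyset)=0$.
**Output:** a set $Z$ minimizing $f$.

(0) Put $Z\leftarrow\emptyset$ and $x\leftarrow b^{L,0}$ for an arbitrary ordering $L$.

(1) While $\min_v x(v)\le-1/n$, repeat:

&emsp;(i) If $f(S(x))<f(Z)$, put $Z\leftarrow S(x)$.

&emsp;(ii) Put $x\leftarrow\mathrm{Descent}(x,-f(Z))$.

(2) Return $Z$.

---

**Theorem 4.** *For every submodular $f:2^V\to\mathbb Z$ with $f(\emptyset)=0$, Algorithm $\mathrm{SFM}(f)$ finds a minimizer of $f$ in $O(n^3\log nM)$ iterations and $O((n^4\mathbf{EO}+n^5)\log nM)$ time.*

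PROOF: The number $\alpha=-f(Z)$ starts at $0$ and never decreases, so $x$ is always an $\alpha$-combination. Step (i) ensures that Theorem 3 applies in Step (ii). Initially $\|x^-\|^2\le4nM^2$, and every iteration begins with $\|x^-\|^2\ge1/n^2$. Hence there are at most $1+2n^3\ln(4n^3M^2)$ iterations.

At termination every component of $x$ exceeds $-1/n$, so (3) gives
$$f(X)-f(Z)\ge x(X)>-1\qquad(\forall X\subseteq V).$$
Since $f$ is integer-valued, $Z$ is a minimizer.

An iteration takes $O(n\mathbf{EO}+n^2)$ time, apart from the $O(n^3)$ reduction of Lemma 2, which occurs at most once in any $n$ consecutive iterations. $\square$

**Corollary 5.** *If in addition $f(V)=0$, then within the same time we can either conclude that $\mathbf 0\in B(f)$ or find a nonempty proper subset $Z\subset V$ with $f(Z)\le-1$.*

PROOF: Compute a minimizer $Z$. If $f(Z)=0$, then $f\ge0$, so $\mathbf 0\in B(f)$. Otherwise $f(Z)\le-1$, so $Z\notin\{\emptyset,V\}$. $\square$

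With our algorithm in place of Chubanov's, Corollary 5 gives the guarantees of [6, Theorems 3 and 4], without the assumption made there that $B(f)$ has dimension $n-1$. Theorem 4 gives the minimization result of [6, Section 4], without binary search. Both time bounds are smaller than those of [6], even for $\nu^*=n\log nM$.

## 5. Concluding Remarks

The algorithm can be run in exact rational arithmetic with numbers of polynomial size. To see this, let $D$ be a common denominator of the weights $\lambda_i\in[0,1]$, and hence of $x$. The vectors $b_i$ are integral, with entries of absolute value at most $2M$. The step (6) therefore multiplies $D$ by the integer $2n(b'(S)-b_i(S))\le8n^2M$. In Lemma 2 the vectors $\mu$ arise from the $b_i$ by Gaussian elimination, which produces only numbers of polynomial size [13, Section 3.3]. Once $\mu$ is scaled to be integral, the update of $\lambda$ multiplies $D$ by $\mu_j$. Thus each iteration adds to $\log D$ at most a fixed polynomial in $n$ and $\log M$.

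Linear algebra can be avoided altogether if any polynomial bound will do. Allow any number of terms, and form $b_i'$ from every $b_i$ as in Section 3. The differences $b_i'(S)-b_i(S)$ are nonnegative, and their $\lambda$-weighted sum is at least $-x(S)\ge\delta$. Replace $b_i$ by $b_i'$ for one $i$ after another until $x(S)$ has risen by exactly $\delta$, splitting only the last term. The total change $d$ satisfies (7), so Theorem 3 still holds. The list grows by at most one term per iteration, and so has $O(n^3\log nM)$ terms throughout.

Fujishige [6, Section 5] points out that his approach does not seem to supply a dual certificate directly. Here one is obtained by dropping the bonuses from the final combination. By Lemma 1, $y=\sum_i\lambda_ib^{L_i,0}$ lies in $B(f)$. Since $x-y\ge\mathbf 0$ and $(x-y)(V)\le-f(Z)$, we have
$$y^-(V)\ge x^-(V)+f(Z)>f(Z)-1.$$
As $f(X)\ge y(X)\ge y^-(V)$ for every $X\subseteq V$, the base $y$ certifies that $Z$ minimizes the integer-valued function $f$.
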